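# Multiscale Gradient Tracking: Sampling a Log-Sobolev Posterior with $M\ge d$ Smooth Data Terms from $\tilde O(M+\kappa\sqrt M\,d^{1/4})$ Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many per-datum gradient evaluations are needed to sample a posterior on $\mathbb R^d$ built from $M$ data terms. Each term has a Lipschitz gradient, and the posterior satisfies a log-Sobolev inequality. We assume neither convexity nor a bound on the mini-batch noise. Let $\kappa$ be the sum of the Lipschitz constants divided by the log-Sobolev constant. Suppose each data term depends on at most $r\le M$ linear features of the parameter; the choice $r=d$ imposes no structure.

We give an algorithm that reaches Kullback–Leibler (KL) error $\epsilon$ with $\tilde O(M+\kappa\sqrt M\,r^{1/4})$ expected evaluations. The accuracy and the initial divergence enter only through logarithms. For $r=d$, this lowers the dimension factor of the best previous finite-sum bound from $d^{1/2}$ to $d^{1/4}$. We also prove that $\tilde\Omega(M+\kappa\sqrt M)$ evaluations are necessary when $r\ge\log_2\kappa$, so the bounds match up to logarithms if $r$ is also polylogarithmic. Communication and other computation are not optimized.

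## 1 Introduction

In decentralized Bayesian learning, agents hold separate data sets and want a sample from the posterior given all of them. Langevin methods for this task were studied by Parayil et al. (2020). The GT-DULA paper adds gradient tracking and mini-batches. It assumes a Lipschitz gradient for each data point and a log-Sobolev inequality (LSI) for the posterior, and it bounds the KL error up to a floor set by the step size. Lowering that floor has a cost polynomial in $1/\epsilon$. We study how much work on the data is really needed under these two assumptions.

**Related work.** For minimizing a sum of $M$ smooth terms under the Polyak–Łojasiewicz condition, the optimization analogue of the LSI, the answer is $\tilde\Theta(M+\kappa\sqrt M)$ gradients (Li et al., 2021; Bai et al., 2024). Known sampling bounds are larger.

Variance-reduced Langevin dynamics under the LSI has cost polynomial in $d$ and $1/\epsilon$ (Kinoshita and Suzuki, 2022). The closest work is Chen et al. (2026), whose high-accuracy sampler uses $\tilde O(M+\kappa\sqrt{Md}+\kappa M^{2/3}d^{1/3})$ gradients. Combining it with the strongly log-concave result of Lee et al. (2021), they obtain $\tilde O(M+\kappa\sqrt{Md})$. Full-gradient samplers can have subpolynomial dimension dependence at fixed accuracy (Guo et al., 2026). However, each of their queries costs $M$ evaluations, and $\Omega(\kappa)$ queries are necessary under the LSI (Zhou and Suzuki, 2026).

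**Contribution.** Under Assumptions 1–3 below, we prove the upper bound $\tilde O(M+\kappa\sqrt M\,r^{1/4})$. For $r\ge\log_2\kappa$ we prove the lower bound $\tilde\Omega(M+\kappa\sqrt M)$. The upper bound rests on three ideas.

1. The gradient is tracked on all dyadic time scales. The mini-batch error at each scale is absorbed into the Brownian increment at that scale.
2. Individual gradients change quickly, but the inner products between their increments are predictable. A few full passes therefore supply control variates for the dominant directions of mini-batch noise over a long period.
3. Far from equilibrium these predictions can fail. The resulting error is at most half of the simultaneous decrease in KL divergence, so no warm start is needed.

We borrow nested variance reduction from Zhou et al. (2018) and ridge landmarks from Alaoui and Mahoney (2015). Our Gaussian routine adapts randomized telescoping (Nacu and Peres, 2005; Rhee and Glynn, 2015). It exploits the second-order effect of centered noise on a Gaussian, as in Das et al. (2023). The analysis uses the forward–backward martingale decomposition of Lyons and Zheng (1988).

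**Notation.** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 2 Problem Formulation

Index the data of all agents by $i=1,\dots,M$. The posterior is

$$p^*(w)\propto e^{-E(w)},\qquad E=E_0+\sum_{i=1}^M E_i,\qquad w\in\mathbb R^d. \tag{1}$$

The prior term $E_0$ is known and involves no data. We write $F(p)\triangleq\mathrm{KL}(p\,\|\,p^*)$.

**Assumption 1** *For $0\le i\le M$, the gradient $\nabla E_i$ is $L_i$-Lipschitz. We put $L\triangleq\sum_{i=0}^M L_i$.*

**Assumption 2** *There is an integer $1\le r\le\min\{d,M\}$ such that, for each $i\ge1$, $E_i(w)=E_i(\Pi_iw)$ for some orthogonal projection $\Pi_i$ of rank at most $r$.*

**Assumption 3** *For some $\rho\in(0,L]$ and all smooth densities $p$, we have $F(p)\le\frac1{2\rho}\mathbb E_p\|\nabla\log(p/p^*)\|^2$. We put $\kappa\triangleq L/\rho$.*

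Assumption 2 holds with $r=d$ whenever $M\ge d$. It holds with $r=1$ for generalized linear models, including those with non-convex losses. The algorithm does not need to know the projections.

The cost of an algorithm is its expected number of evaluations of $\nabla E_i$ with $i\ge1$. To charge for the prior too, list it as a data term and take $r=d$. On a connected network, one agent can run the algorithm, relay requests to the owners of the data, and broadcast the sample. This does not change the cost as we measure it.

**Normalization.** Split each $E_i$, $i\ge 1$, into $\max\{1,\lceil ML_i/L\rceil\}$ equal parts. This at most doubles the number of terms, which we continue to call $M$. Then rescale $w$ so that $L=1/2$. From now on, $g_i\triangleq M\nabla E_i$ and $\nabla E_0$ are $1$-Lipschitz, and $\rho=1/(2\kappa)$.

Let $G(w)\in\mathbb R^{M\times d}$ have rows $g_i(w)$, and let $\bar g$ be their mean. Thus $\nabla E=\nabla E_0+\bar g$.

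## 3 The Multiscale Gradient Tracking Algorithm

The algorithm runs in epochs of length $K$. In each epoch it imitates the Langevin diffusion

$$dw(t)=-\nabla E(w(t))\,dt+\sqrt2\,dB(t). \tag{2}$$

**Condition 1** *The integer $J$ is at least $C_0\log(2Md)$, where $C_0$ is a sufficiently large absolute constant. For $0\le\ell\le J$,*

$$K=\sqrt M\,r^{-1/4},\qquad h_\ell=2^{-\ell}K,\qquad b_\ell=J^7K\sqrt r\,h_\ell. \tag{3}$$

These choices give $K\ge r^{1/4}\ge1$ and $\max\{d,b_\ell\}\le e^{J/10}$.

### 3.1 A Gaussian vector with an unknown mean

The routine $\mathrm{GAUSS}(V,b)$ receives a budget $b>0$ and access to independent copies of a bounded random vector $V$. Its aim is to output a draw from $\mathcal N(\mathbb EV,I_d)$.

1. Put $a_j=\min\{1,2^{-j}b\}$ for $0\le j\le12J$. Select $j$ with probability $\pi_j=a_j\prod_{k>j}(1-a_k)$. With the remaining probability $\pi_{-1}=\prod_k(1-a_k)$, return a standard Gaussian vector.
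2. Draw $n=2^j$ copies $V_1,\dots,V_n$, with mean $\bar V$. If $j=0$, define $f(\zeta)=\exp(-V_1^\top\zeta)$ on $\mathbb C^d$. If $j\ge1$, define
$$f(\zeta)=\prod_{k\le n/2}\cosh(\delta_k^\top\zeta),\qquad \delta_k=\frac{V_{2k-1}-V_{2k}}n.$$
3. Put $W(z,z')=1+\frac{1-a_j}{a_j}\big(1-\operatorname{Re}f(z+\mathrm iz')\big)$, and let $\tilde W$ be $W$ clipped to $[1/2,2]$. Keeping the batch fixed, draw independent standard Gaussian pairs $(z,z')$, accepting each with probability $\tilde W/2$. Return $\bar V+z$ for the first accepted pair.

The expected number of copies drawn is at most $\sum_ja_j2^j\le(12J+1)b$.

### 3.2 One epoch

A *level-$\ell$ interval* is an interval $[kh_\ell,(k+1)h_\ell)\subseteq[0,K)$. Let $\lfloor t\rfloor_\ell$ be the left endpoint of the one containing $t$. Given $w(0)$, draw independent standard Gaussian vectors $\xi_0,\dots,\xi_J$ and define

$$y_\ell(t)=w(\lfloor t\rfloor_\ell)+\sqrt{h_\ell}\,\xi_\ell,\qquad \Delta_\ell(t)=G(y_\ell(t))-G(y_{\ell-1}(t))\quad(\ell\ge1). \tag{4}$$

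Let $\theta_\ell(t)$ be the mean of the rows of $\Delta_\ell(t)$. It is constant on each level-$\ell$ interval, and

$$\bar g(y_0)+\sum_{\ell=1}^J\theta_\ell(t)=\bar g(y_J(t)). \tag{5}$$

We build the path $w(t)=w(0)+\sum_{\ell=0}^JY_\ell(t)$ in chronological order, with $Y_\ell(0)=0$.

**Full passes.** At time $0$, evaluate $G(y_\ell(0))$ for every $\ell$. Store $\bar g(y_0)$ and the matrices $\Phi_\ell\triangleq\Delta_\ell(0)$.

**Levels $\ell\ge1$.** At the start of a level-$\ell$ interval, write $h=h_\ell$, $b=b_\ell$ and $\Delta=\Delta_\ell(t)$. Lemma 6 computes from $\Phi_\ell$ a matrix $A\in\mathbb R^{M\times M}$ with at most $2b$ nonzero columns. Evaluate the corresponding rows of $\Delta$. Let $c_i$ be the rows of $A\Delta$, and let $\bar c$ be their mean. Define

$$q_i=\frac1{2M}+\frac{\|c_i\|}{2\sum_k\|c_k\|},\qquad V^0=\frac{\Delta_I-c_I}{Mq_I},\qquad I\sim q, \tag{6}$$

where $\Delta_I$ is row $I$ of $\Delta$. If all $c_i$ vanish, take $q$ uniform. Note that $\mathbb EV^0=\theta_\ell-\bar c$.

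With $\tau^2=2h/(J+1)$, set the increment of $Y_\ell$ over the interval to

$$-h\bar c+\tau\,\mathrm{GAUSS}\big(-hV^0/\tau,\ b\big). \tag{7}$$

Fill in the interval with a Brownian bridge of variance rate $2/(J+1)$.

**Level $0$.** The process $Y_0$ has drift $-\bar g(y_0)-\nabla E_0(w(\lfloor t\rfloor_J))$ and independent Brownian noise of variance rate $2/(J+1)$.

The next epoch starts from $w(K)$. Only values on the level-$J$ grid need to be computed.

## 4 Main Results

Let $p_k$ be the law of the sample after $k$ epochs. Let $D_k$ be the KL divergence of the next epoch's path law from that of (2), when both start from $p_k$. The first result bounds this tracking error by the progress made in the same epoch.

**Theorem 1** *Under Assumptions 1–3 and Condition 1, if $F(p_k)<\infty$, then $D_k$ and $F(p_{k+1})$ are finite and*

$$D_k\le\tfrac12\big(F(p_k)-F(p_{k+1})\big)+2e^{-J/4}. \tag{8}$$

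**Theorem 2** *Under Assumptions 1–3 and Condition 1, with $\omega=\frac1{10}\min\{1,K/\kappa\}$,*

$$F(p_k)\le(1-\omega)^kF(p_0)+\frac{2e^{-J/4}}{\omega}. \tag{9}$$

**Corollary 3** *Under Assumptions 1–3, let $F(p_0)\le F_0$ and $\epsilon\in(0,1)$. The algorithm returns a sample whose law $p$ satisfies $F(p)\le\epsilon$, at cost*

$$O\Big(\big(M+\kappa\sqrt M\,r^{1/4}\big)\log^{10}\frac{Md\kappa(2+F_0)}{\epsilon}\Big). \tag{10}$$

The remaining expected work, including evaluations of $\nabla E_0$, is polynomial in $M,d,\kappa,F_0$ and $1/\epsilon$.

**Theorem 4** *Let $M$ exceed an absolute constant, let $\kappa\ge2$, and let $\log_2\kappa\le r\le\min\{d,M\}$. Consider any randomized algorithm that adaptively queries values and gradients of individual data terms. Suppose its output is within total variation distance $1/10$ of $p^*$ on every instance that satisfies Assumptions 1–3 with $L/\rho\le\kappa$ and $F(\mathcal N(0,I_d))\le5$. Then on some such instance its expected number of queries is at least*

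$$c\Big(M+\frac{\kappa\sqrt M}{\log^4\kappa}\Big). \tag{11}$$

Theorem 4 allows free communication, so it applies to every network. Polylogarithmically many passes over the data therefore suffice when $M\ge\kappa^2\sqrt r$. In the setting of Theorem 4, they can suffice only when $M=\tilde\Omega(\kappa^2)$.

## 5 Conclusion

For smooth data terms with polylogarithmically many features each, sampling under the LSI needs no more gradients than Polyak–Łojasiewicz optimization, up to logarithms. For general smooth terms and $M\ge d$, the extra factor is at most $d^{1/4}$. We do not know whether that factor is necessary. Reaching (10) with little communication also remains open.

# Proofs of Theorems

## Proof of Theorem 1

Let $Q$ be the law of $(w(0),\xi,Y_0,\dots,Y_J)$ in the epoch. Define a reference law $P$ by three changes:

- Draw $w(0)$ from $p^*$.
- Replace (7) by an exact draw from $\mathcal N(-h\theta_\ell,\tau^2I_d)$.
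- Give $Y_0$ the drift $-\nabla E(w(t))+\sum_{\ell\ge1}\theta_\ell(t)$.

Under $P$, each $Y_\ell$ is its integrated drift plus an independent Brownian motion of variance rate $2/(J+1)$. Hence $w$ is the stationary solution of (2), and it is independent of $\xi$.

Let $D_+$ and $D_-$ be the conditional KL divergences of $Q$ from $P$ given $w(0)$ and given $w(K)$, respectively. By the chain rule,

$$\mathrm{KL}(Q\|P)=F(p_k)+D_+=F(p_{k+1})+D_-. \tag{12}$$

Apply the chain rule again, in the order in which the path segments are generated. The bridges contribute nothing. Thus $D_+$ is the expected sum of the KL errors of all calls to GAUSS, plus the level-$0$ error. By (5) and Girsanov's theorem, the latter is at most

$$\frac{J+1}4\,\mathbb E_Q\int_0^K\Big(2\|w(t)-w(\lfloor t\rfloor_J)\|+\sqrt{h_J}\,\|\xi_J\|\Big)^2dt. \tag{13}$$

We first check finiteness. The LSI gives $p^*$ Gaussian tails, so $p_k$ has a finite second moment. Lemma 6 gives $\|V^0\|\le6\|y_\ell-y_{\ell-1}\|$. Induction over the finitely many intervals then shows that all increments have finite second moments. Hence $D_+<\infty$ by (13) and Lemma 5(ii). All terms in (12) are therefore finite, and $Q\ll P$.

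Let $U=\max\{U_+,U_-\}$ be the variable of Lemma 7, and put $s=1+U/\sqrt r$. The pathwise conclusions of that lemma hold $Q$-almost surely because $Q\ll P$.

Consider one call to GAUSS, with $V=-hV^0/\tau$. Since $(h/\tau)^2\le hJ$, Lemmas 6 and 7 give

$$\|V\|\le\sigma\triangleq Ch\sqrt{Jr}\,s,\qquad v\triangleq\|\mathrm{Cov}\,V\|_F\le ChJ\sqrt{hKr}\,sU+C\sigma^2\sqrt{J/b}.$$

Substituting (3), and using $K\ge r^{1/4}$ and $s\le2U$, yields

$$\frac\sigma b\le\frac{Cs}{J^6},\qquad \frac{\sigma^2}{b^{3/2}}\le\frac{Cs^2}{J^{19/2}}\sqrt{\frac hK},\qquad \frac vb\le\frac{CsU}{J^6}\sqrt{\frac hK},\qquad \frac{\sigma^2}b\le\frac{C\sqrt r\,s^2}{J^6}\,\frac hK. \tag{14}$$

There are three cases.

- If $U\le J$, then $s\le2J$. Lemma 5(i) bounds the error by $e^{-J}$.
- If $J<U\le J\sqrt r$, then again $s\le2J$. Lemma 5(iii) bounds the error by $e^{-J}+CJ^{-5}U^2h/K$.
- If $U>J\sqrt r$, then $\sqrt r\,s^2\le4U^2$. Lemma 5(ii) bounds the error by $e^{-J}+CJ^{-2}U^2h/K$.

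There are fewer than $2^{J+1}$ calls, and the ratios $h/K$ sum to $1$ on each level. By (21) and $K^2\le M$, the quantity (13) is at most $CJMd\,2^{-J}\mathbb E_QU^2$. Writing $Z\triangleq\mathbb E_Q[U^2\mathbf 1_{U>J}]$, we obtain

$$D_+\le\frac{CZ}J+2^{J+1}e^{-J}+CJMd\,2^{-J}(J^2+Z). \tag{15}$$

It remains to bound $Z$. Integrating the tail bound (20) gives

$$\mathbb E_P\Big[\exp\big(\tfrac12U_+^2\mathbf 1_{U_+>J}\big)\,\Big|\,w(0)\Big]\le1+2e^{J-J^2/2}\le1+e^{-J}.$$

The same bound holds for $U_-$ given $w(K)$. Apply the Donsker–Varadhan inequality $\mathbb E_QX\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^X$, conditionally on each endpoint in turn. This gives

$$Z\le2(D_++D_-)+4e^{-J}. \tag{16}$$

For large $C_0$, (15) and (16) imply $D_+\le\frac14(D_++D_-)+e^{-J/4}$. Eliminating $D_-$ through (12) proves (8) with $D_+$ on the left. Finally, $D_k\le D_+$ by data processing. ■

## Proof of Theorem 2

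We may assume $F(p_0)<\infty$. By Gross (1975), Assumption 3 implies that the semigroup of (2) at time $t$ is a contraction from $L^a(p^*)$ to $L^{a'}(p^*)$ whenever $a'-1=(a-1)e^{2\rho t}$. Take $t=K$ and $a=1+e^{-\rho K}$, so that $a'$ is the conjugate exponent of $a$. The stationary diffusion then satisfies

$$\mathbb E\big[\phi(w(0))\psi(w(K))\big]\le\|\phi\|_{L^a(p^*)}\|\psi\|_{L^a(p^*)}.$$

Choose $\phi=(p_k/p^*)^{1/a}$ and $\psi=(p_{k+1}/p^*)^{1/a}$, for which the right side equals $1$. The Donsker–Varadhan inequality on path space gives

$$F(p_k)+D_k\ge\frac{F(p_k)+F(p_{k+1})}a=\frac{1+\gamma}2\big(F(p_k)+F(p_{k+1})\big), \tag{17}$$

where $\gamma=\tanh(\rho K/2)$. Substituting (8) in (17) yields

$$(1+\gamma/2)F(p_{k+1})\le(1-\gamma/2)F(p_k)+2e^{-J/4}.$$

Since $\gamma/2=\frac12\tanh(K/4\kappa)\ge\omega$, iteration proves (9). ■

## Proof of Corollary 3

Take $J=\lceil C\log(Md\kappa(2+F_0)/\epsilon)\rceil$ with $C$ large. Since $\omega\ge1/(10\kappa)$, the last term of (9) is at most $\epsilon/2$. The first term is at most $\epsilon/2$ after $O(J(1+\kappa/K))$ epochs.

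One row of $\Delta$ costs two evaluations. The expected cost of an epoch is therefore at most

$$(J+1)M+\sum_{\ell=1}^J\frac K{h_\ell}\,CJb_\ell=O\big(JM+J^9K^2\sqrt r\big)=O(J^9M).$$

Multiplying these bounds and using $M/K=\sqrt M\,r^{1/4}$ gives (10). ■

## Proof of Theorem 4

As in Zhou and Suzuki (2026), we hide most of the posterior mass in one of many regions. We also make each region expensive to inspect. We may assume that $M$ is even, by setting one term to zero. Take $E_0(w)=\|w\|^2/2$ and $S=2\lceil\sqrt M\rceil$.

**Inspecting one column.** Call a uniformly random vector in $\{\pm1\}^M$ with sum $0$ *balanced*, and one with sum $S$ *biased*. Suppose at most $M/4$ entries have been read. In the balanced case, the next entry is $+1$ with probability in $[1/3,2/3]$. In the biased case this probability is larger by $O(S/M)$. Each new entry thus adds at most $C/M$ to the KL divergence between the two transcripts.

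By Pinsker's inequality, there is $n_0\ge cM$ such that any adaptive procedure reading at most $n_0$ entries has transcript laws within total variation distance $0.05$.

In what follows, let the algorithm make at most $T$ expected queries on each instance. We stop it after $10T$ queries. This changes its output law by at most $0.1$.

**The term $M$.** Let $E_i(w)=-3x_iw_1/S$, where $x$ is balanced or biased. The posterior is then $\mathcal N(0,I_d)$ or $\mathcal N(3e_1,I_d)$. Both instances are admissible, and the two laws are more than $0.8$ apart. If $10T\le n_0$, they would be at most $4(0.1)+0.05$ apart. Hence $T\ge cM$.

**The term $\kappa\sqrt M$.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/2]$ and equals $1$ on $[1,\infty)$. For $k\ge1$, $N=2^k$ and $u\in\{\pm1\}^k$, define

$$\beta_u(w)=\log(40N)\prod_{a=1}^k\chi(10k\,u_aw_a).$$

Then $\|\nabla^2\beta_u\|\le Ck^4$. The support of $\beta_u$ lies in the orthant $O_u=\{w:u_aw_a>0\text{ for all }a\le k\}$. Moreover, $\beta_u=\log(40N)$ on a set of standard Gaussian measure at least $0.9/N$.

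Let $(x_{iu})$ be an $M\times N$ array with independent columns. Column $u^*$ is biased and all others are balanced. Put

$$E_i=-\frac1S\sum_ux_{iu}\beta_u,\qquad\text{so that}\qquad E(w)=\tfrac12\|w\|^2-\beta_{u^*}(w). \tag{18}$$

It follows that $p^*(O_{u^*})\ge36/37$ and $F(\mathcal N(0,I_d))\le\log41<5$.

The supports are disjoint, so $L\le Ck^4\sqrt M$. A perturbation of the potential with oscillation $H$ reduces the LSI constant by a factor of at most $e^H$ (Holley and Stroock, 1987). Hence we may take $\rho=1/(40N)$, and $L/\rho\le C_*k^42^k\sqrt M$ for an absolute constant $C_*\ge1$.

Choose the largest $k\ge1$ for which this bound is at most $\kappa$. If there is none, then $\kappa\le C\sqrt M$, and (11) follows from $T\ge cM$. Otherwise $k\le\log_2\kappa\le r$, so the instance is admissible, and $N\ge c\kappa/(\sqrt M\log^4\kappa)$.

A query reveals at most one entry of the array. Let $\mathbb P_u$ denote the case $u^*=u$, and let $\mathbb P_0$ denote the case in which every column is balanced. Let $n_u$ count the entries read in column $u$, and let $\hat w$ be the output. Compare the two runs until more than $n_0$ entries of column $u$ are requested. This gives

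$$0.77\le\mathbb P_u(\hat w\in O_u)\le\mathbb P_0(\hat w\in O_u)+\mathbb P_0(n_u>n_0)+0.05.$$

Averaging over $u$ yields $0.72\le1/N+10T/(Nn_0)$. As $N\ge2$, we conclude that $T\ge Nn_0/50\ge c\kappa\sqrt M/\log^4\kappa$. ■

# Useful Lemmas

Condition 1 is in force throughout.

**Lemma 5** *Let $\|V\|\le\sigma$, $\theta=\mathbb EV$, $\Sigma=\mathrm{Cov}\,V$, $v=\|\Sigma\|_F$ and $b\le e^{J/10}$. Put $\varphi_0=\sigma/b+\sigma^2/b^{3/2}$ and $\varphi=\varphi_0+v/b$. Let $\mathcal K$ be the KL divergence of the law of $\mathrm{GAUSS}(V,b)$ from $\mathcal N(\theta,I_d)$.*

*(i) If $\varphi\le J^{-2}$, then $\mathcal K\le e^{-J}$.*

*(ii) In all cases, $\mathcal K\le e^{-J}+CJ^4\sigma^2/b$.*

*(iii) If $\varphi_0\le J^{-2}/2$, then $\mathcal K\le e^{-J}+CJ^5v^2/b^2$.*

**Proof:** We use two facts throughout. Given the batch, the output density is at most $4$ times that of $\mathcal N(\bar V,I_d)$. Also, every batch size that can be selected satisfies $n>b/2$.

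(i) Let $\nu_j$ be the law of $\bar V+z$ for a batch of size $2^j$ and an independent standard Gaussian $z$. Let $\nu_{-1}=\mathcal N(0,I_d)$. For $j\ge1$ and independent signs $\varepsilon_k$, put $m_\varepsilon=\sum_k\varepsilon_k\delta_k$. Then

$$\mathbb E_{z'}f(z+\mathrm iz')=\mathbb E_\varepsilon\exp\big(m_\varepsilon^\top z-\|m_\varepsilon\|^2/2\big).$$

This is the density of the mixture $\mathbb E_\varepsilon\mathcal N(m_\varepsilon,I_d)$ relative to $\mathcal N(0,I_d)$. The vector $\bar V+m_\varepsilon$ is the mean of one copy from each pair. Hence weighting the law of $\bar V+z$ by $\operatorname{Re}f$ turns $\nu_j$ into $\nu_{j-1}$. The same holds for $j=0$, with $m_\varepsilon=-V_1$.

Weighting by $W$ therefore gives the signed measure $(\nu_j-(1-a_j)\nu_{j-1})/a_j$, and $\mathbb E_{z,z'}W=1$ for each batch. The mixture of these measures telescopes:

$$\pi_{-1}\nu_{-1}+\sum_{j=0}^{12J}\pi_j\frac{\nu_j-(1-a_j)\nu_{j-1}}{a_j}=\nu_{12J}. \tag{19}$$

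Since $\sigma\le b$, the $L^1$ distance from $\nu_{12J}$ to $\mathcal N(\theta,I_d)$ is at most $\sigma2^{-6J}\le e^{-4J}$.

Next we bound the effect of clipping. If $a_j=1$, then $W=1$, so assume $a_j=b/n<1$. Let $j\ge1$, and let $\Gamma$ be the Gram matrix of the $\delta_k$. The independent matrices $\delta_k\delta_k^\top$ have Frobenius norm at most $4\sigma^2/n^2$, and their sum has mean $\Sigma/n$. By the bounded differences inequality, with probability at least $1-e^{-4J}$,

$$\|\Gamma\|_F=\Big\|\sum_k\delta_k\delta_k^\top\Big\|_F\le\frac vn+\frac{C\sqrt J\,\sigma^2}{n^{3/2}}\le C\sqrt J\,\varphi\,a_j.$$

Fix such a batch, and put $\zeta=z+\mathrm iz'$ and $m=4J$. The Ornstein–Uhlenbeck semigroup acts on the entire function $f$ by dilation. Gaussian hypercontractivity from $L^2$ to $L^m$ therefore gives

$$\|f-1\|_{L^m}^2\le\mathbb E|f(\sqrt m\,\zeta)|^2-1=\mathbb E_{\varepsilon,\varepsilon'}e^{2m\,\varepsilon^\top\Gamma\varepsilon'}-1\le\det(I-4m^2\Gamma^2)^{-1/2}-1\le9m^2\|\Gamma\|_F^2.$$

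Here the signs were compared with Gaussians using $\cosh t\le e^{t^2/2}$. For $j=0$, the same argument gives $\|f-1\|_{L^m}^2\le e^{2m\sigma^2}-1$. In both cases, $\varphi\le J^{-2}$ implies $\|f-1\|_{L^m}\le a_j/(2e)$. Consequently,

$$\mathbb E|W-\tilde W|\le2^{m-1}\mathbb E|W-1|^m\le e^{-4J}.$$

Clipping and renormalizing thus change the conditional measure by at most $2e^{-4J}$ in $L^1$. For an exceptional batch the change is at most $3/a_j$, and $\pi_j\le a_j$. By (19), the output density $\varrho$ relative to $\mathcal N(\theta,I_d)$ satisfies $\|\varrho-1\|_{L^1}\le e^{-3J}$.

Finally, $\log\varrho(x)\le\log4+2\sigma\|x-\theta\|$, and $\varrho\log\varrho\le(\varrho-1)_+(1+\log_+\varrho)$. The Cauchy–Schwarz inequality gives $\mathcal K\le Ce^{-3J/2}(1+\sigma)^2\sqrt d\le e^{-J}$.

(ii) Given a batch, the accepted $z$ has divergence at most $\log4$ from $\mathcal N(0,I_d)$. In particular, $\|\mathbb Ez\|^2\le2\log4$. The conditional divergence of the output from $\mathcal N(\theta,I_d)$ is therefore at most $2\log4+\|\bar V-\theta\|^2$.

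A batch is drawn with probability at most $\min\{1,2b\}$. The empty case occurs only if $b<1$, and it costs at most $\sigma^2/2$. By convexity,

$$\mathcal K\le C\min\{1,b\}+C\sigma^2/b.$$

Put $\vartheta=\sigma^2/(b\min\{1,b\})$. Since $v\le\sigma^2$, we have $\varphi\le2\vartheta+\sqrt\vartheta$. If (i) does not apply, then $\vartheta\ge J^{-4}/9$, which proves (ii).

(iii) By (i), we may assume $v/b>J^{-2}/2$. This forces $b>1$, since otherwise $v/b\le\varphi_0$. The output law is then at most $4\sum_{j\ge0}\pi_j\nu_j$. Hence $\mathcal K\le C+4\max_j\mathrm{KL}(\nu_j\|\mathcal N(\theta,I_d))$, where the maximum is over $2^j>b/2$.

Fix such an $n=2^j$. Write $e_n=\bar V-\theta$, $X=e_n+z$, $T=\lfloor\|e_n\|^2\rfloor$ and $\Lambda(x)=\mathbb Ee^{e_n^\top x}$. Given $T=t$, the density of $X$ relative to $\mathcal N(0,I_d)$ is at most $e^{-t/2}\Lambda(x)/\mathbb P(T=t)$. The variable $T$ takes at most $4\sigma^2+1$ values, so

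$$\mathrm{KL}(\nu_j\|\mathcal N(\theta,I_d))\le\mathbb E\log\Lambda(X)-\frac{\operatorname{tr}\Sigma}{2n}+\frac12+\log(4\sigma^2+1).$$

Let $e'$ be an independent copy of $V-\theta$. Use $\log t\le t-1$, and $e^t\le1+t+t^2$ for $|t|\le1$. The bound on $\varphi_0$ keeps all exponents in this range. We obtain

$$\mathbb E\log\Lambda(X)\le n\big(\mathbb Ee^{e'^\top X/n}-1\big)\le n\,\mathbb E\Big[\exp\Big(\frac{\|e'\|^2}{2n^2}+\frac{e'^\top\Sigma e'}{n^3}\Big)-1\Big]\le\frac{\operatorname{tr}\Sigma}{2n}+\frac{C\sigma^4}{n^3}+\frac{Cv^2}{n^2}.$$

Thus $\mathcal K\le C(J+v^2/b^2)\le CJ^5v^2/b^2$. ■

**Lemma 6** *From $\Phi\in\mathbb R^{M\times d}$ and $b>0$, one can compute a matrix $A$ with at most $2b$ nonzero columns and the following properties. If the rows of $\Delta$ have norm at most $R$, then the vector in (6) satisfies $\|V^0\|\le6R$. If, in addition, the rows of $\Phi$ have norm at most $R$ and $\Delta\Delta^\top\preceq7\Phi\Phi^\top+\mathcal E$ with $\max_{i,j}|\mathcal E_{ij}|\le\eta$, then*

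$$\|\mathrm{Cov}\,V^0\|_F\le C\big(\eta+R^2\sqrt{J/b}\big).$$

**Proof:** If $b\ge M$, take $A=I_M$. Otherwise, if $\Phi=0$, take $A=0$. Both cases are immediate.

In the remaining case, let $\mu$ be $J$ times the largest squared row norm of $\Phi$. Include each index in a set $\mathcal T$ independently with probability $b/M$. Let $\Phi_{\mathcal T}$ be $\Phi$ with the other rows set to zero, and put $N=\Phi_{\mathcal T}^\top\Phi_{\mathcal T}+\mu I_d$.

After conjugation by $(\mathbb EN)^{-1/2}$, each random summand of $N$ has norm at most $1/J$. The matrix Bernstein inequality (Tropp, 2012) gives $N\succeq\frac12\mathbb EN$ with probability at least $1-2de^{-cJ}\ge3/4$. Also, $|\mathcal T|\le2b$ with probability at least $1/2$. Resample until both events hold; this needs no gradients. Then $\Phi^\top\Phi\preceq(2M/b)N$.

Set $A=\Phi N^{-1}\Phi_{\mathcal T}^\top$. Since $(I-A)\Phi=\mu\Phi N^{-1}$,

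$$\|A\|^2\le\frac{2M}b,\qquad\|(I-A)\Phi\|^2\le\frac{2M\mu}b,\qquad\|(I-A)\Phi\|_F\le\|\Phi\|_F.$$

The mean of the $\|c_i\|$ is at most $\|A\|R\sqrt{|\mathcal T|/M}\le2R$. By (6), $\|V^0\|\le2R+4R$.

Since $q_i\ge1/(2M)$, we have $\mathrm{Cov}\,V^0\preceq\frac2M\Delta^\top(I-A)^\top(I-A)\Delta$. The Frobenius norm is monotone on positive semidefinite matrices, so

$$\|\mathrm{Cov}\,V^0\|_F\le\frac2M\big\|(I-A)(7\Phi\Phi^\top+\mathcal E)(I-A)^\top\big\|_F.$$

The $\Phi$ term contributes at most $CR^2\sqrt{J/b}$. Since $A$ uses only the columns in $\mathcal T$,

$$\|(I-A)\mathcal E(I-A)^\top\|_F\le\eta\big(\sqrt M+\|A\|\sqrt{|\mathcal T|}\big)^2\le9M\eta.\qquad■$$

**Lemma 7** *Under $P$, let $w$ be the stationary solution of (2) on $[0,K]$, independent of $\xi$. There are functions $U_+,U_-\ge1$ of $(w,\xi)$ such that, for $u\ge1$,*

$$P(U_+>u\mid w(0))\le e^{J-u^2},\qquad P(U_->u\mid w(K))\le e^{J-u^2}. \tag{20}$$

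*Put $U=\max\{U_+,U_-\}$. Almost surely, for all $t$,*

$$\|w(t)-w(\lfloor t\rfloor_J)\|\le C\sqrt{h_Jd}\,U. \tag{21}$$

*Moreover, for all $\ell\ge1$ and $h=h_\ell$, every row of $\Delta_\ell(t)$ has norm at most $C\sqrt h(\sqrt r+U)$, and*

$$\Delta_\ell(t)\Delta_\ell(t)^\top\preceq7\Phi_\ell\Phi_\ell^\top+\mathcal E,\qquad\max_{i,j}|\mathcal E_{ij}|\le C\sqrt{hK}(\sqrt r+U)U, \tag{22}$$

*for a symmetric matrix $\mathcal E$ that may depend on $\ell$ and $t$.*

**Proof:** By reversibility, $\check w(t)=w(K-t)$ solves (2) with a Brownian motion $\check B$ independent of $w(K)$. Apply Itô's formula to $w$ and to $\check w$, and subtract. The drift terms cancel. For smooth $\phi$ this gives the Lyons–Zheng identity

$$\phi(w(t_1))-\phi(w(t_0))=\frac1{\sqrt2}\Big(\int_{t_0}^{t_1}\nabla\phi(w)^\top dB-\int_{K-t_1}^{K-t_0}\nabla\phi(\check w)^\top d\check B\Big). \tag{23}$$

*An averaged Gram matrix.* Fix a level, and let $z,z'$ be independent standard Gaussian vectors. Define

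$$G_h(x)=\mathbb EG(x+\sqrt hz),\qquad \mathcal C_h(x)=\mathbb E\big[G(x+\sqrt hz)G(x+\sqrt hz)^\top\big]-G_h(x)G_h(x)^\top.$$

Let $\Psi(x)$ be the expected $M\times M$ Gram matrix of the rows of $G(x+\sqrt hz)-G(x+\sqrt{2h}z')$. Then

$$\Psi=\mathcal C_h+\mathcal C_{2h}+(G_h-G_{2h})(G_h-G_{2h})^\top. \tag{24}$$

Assumption 2 gives $\|g_i(x)-g_i(x')\|\le\|\Pi_i(x-x')\|$, so $\Psi_{ii}\le3hr$. Each row in the definition of $\Psi$ is $2$-Lipschitz in $x$. Hence the smooth functions $\Psi_{ij}$ satisfy $\|\nabla\Psi_{ij}\|\le C\sqrt{hr}$.

Let $H_i$ be the Jacobian of row $i$ of $G_h$. It is symmetric, with $\|H_i\|\le1$ and $\|H_i\|_F^2\le r$. Gaussian integration by parts gives $\sqrt h\,H_i(x)=\mathbb E[g_i(x+\sqrt hz)z^\top]$. Bessel's inequality, applied to linear combinations of the $g_i$, then yields

$$h\,\big[\operatorname{tr}(H_iH_j)\big]_{i,j}\preceq\mathcal C_h\preceq\Psi. \tag{25}$$

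*Definition of $U_\pm$.* For a level-$\ell$ interval $\mathcal I$, put $N_i=\sqrt2\int_{\mathcal I}H_i(w)\,dB$, and let $\Delta_i$ be row $i$ of $\Delta_\ell$ on $\mathcal I$. Write $\mathbb E_\xi$ for the average over $\xi$ with the path fixed. Let $U_+$ be the least $u\ge1$ such that the following hold for all levels $\ell\ge1$, all their intervals, all indices $i,j$ and both signs:

(a) $\sup_{t\le K}\big|\int_0^t\nabla\Psi_{ij}(w)^\top dB\big|\le C\sqrt{hrK}\,u$;

(b) $\|N_i\|\le C\sqrt h(\sqrt r+u)$ and $\big|N_i^\top N_j-2\int_{\mathcal I}\operatorname{tr}(H_iH_j)(w)\,dt\big|\le Ch(\sqrt r+u)u$;

(c) $\sup_t\|B(t)-B(\lfloor t\rfloor_J)\|\le C\sqrt{h_Jd}\,u$, the supremum being over one level-$J$ interval;

(d) $\big|\|\Delta_i\pm\Delta_j\|-(\mathbb E_\xi\|\Delta_i\pm\Delta_j\|^2)^{1/2}\big|\le C\sqrt h\,u$.

Define $U_-$ in the same way from (a)–(c) for $(\check w,\check B)$.

We claim that, given the starting point, each inequality fails with probability at most $e^{-u^2}$ when $C$ is large. For (a) and (c), this follows from the exponential martingale inequality and the Brownian maximal inequality. For (d), it is Gaussian concentration, since $\|\Delta_i\pm\Delta_j\|$ is $C\sqrt h$-Lipschitz in $\xi$.

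For (b), let $N_i(t)$ be the running integral and apply Itô's formula to $(\|N_i(t)\|^2+hr)^{1/2}$. Its drift is at most $r/\sqrt{hr}$, and its quadratic variation is at most $2h$. Thus $\sup_t\|N_i(t)\|\le C\sqrt h(\sqrt r+u)$ with the required probability. On this event for $i$ and $j$, the second expression in (b) is the terminal value of a martingale with quadratic variation at most $Ch^2(\sqrt r+u)^2$. The exponential martingale inequality applies again.

There are at most $CM^22^J\le e^J$ inequalities. A union bound proves (20).

*Pathwise conclusions.* Inequality (21) follows from (23) and (c). Next, put $t_1=\lfloor t\rfloor_\ell$ and $t_0=\lfloor t\rfloor_{\ell-1}$, so that $t_1-t_0\in\{0,h\}$. Let $S=G_h(w(t_1))-G_h(w(t_0))$. By (24),

$$\mathbb E_\xi[\Delta_\ell\Delta_\ell^\top]\preceq\Psi(w(t_1))+2\Psi(w(t_0))+2SS^\top. \tag{26}$$

By (23), $S=(N-\check N)/2$, where $N$ and $\check N$ have as rows the forward and backward martingale increments over $[t_0,t_1]$. The diagonal of (26), together with (b) and (d), gives the bound on the rows of $\Delta_\ell$.

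Below, $\mathcal E$ denotes any symmetric matrix obeying the entrywise bound in (22). By (b) and (25),

$$SS^\top\preceq\tfrac12\big(NN^\top+\check N\check N^\top\big)\preceq\frac2h\int_{t_0}^{t_1}\Psi(w(t'))\,dt'+\mathcal E.$$

By (a) and (23), $\Psi(w(t'))=\Psi(w(0))+\mathcal E$ for every $t'\le K$. Therefore (26) gives $\mathbb E_\xi[\Delta_\ell\Delta_\ell^\top]\preceq7\Psi(w(0))+\mathcal E$.

Finally, (d) and polarization give $\Delta_\ell\Delta_\ell^\top=\mathbb E_\xi[\Delta_\ell\Delta_\ell^\top]+\mathcal E$. At $t=0$ this reads $\Phi_\ell\Phi_\ell^\top=\Psi(w(0))+\mathcal E$. Combining these relations proves (22). ■

## References

- The GT-DULA paper: gradient-tracking decentralized unadjusted Langevin algorithm, Theorems 1, 2 and 4 and Corollary 3.
- Alaoui, A. and Mahoney, M. (2015). Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*.
- Bai, Y., Liu, Y. and Luo, L. (2024). On the complexity of finite-sum smooth optimization under the Polyak–Łojasiewicz condition. *ICML*.
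- Chen, F., Chewi, S., Daskalakis, C. and Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
- Das, A., Nagaraj, D. and Raj, A. (2023). Utilising the CLT structure in stochastic gradient based sampling. *COLT*.
- Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- Guo, W., Yuan, B., He, Y., Liang, J., Tao, M. and Chen, Y. (2026). Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442.
- Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46.
- Kinoshita, Y. and Suzuki, T. (2022). Improved convergence rate of stochastic gradient Langevin dynamics with variance reduction and its application to optimization. *NeurIPS*.
- Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- Li, Z., Bao, H., Zhang, X. and Richtárik, P. (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*.
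- Lyons, T. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.
- Parayil, A., Bai, H., George, J. and Gurram, P. (2020). Decentralized Langevin dynamics for Bayesian learning. *NeurIPS*.
- Rhee, C.-H. and Glynn, P. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Zhou, D., Xu, P. and Gu, Q. (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.
- Zhou, H. and Suzuki, T. (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
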